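# Falsifying Unconfoundedness without Known Features: Sample Complexity under Informative Covariate Shift

Claude

*Autonomous unpublished manuscript*

## Abstract

With data from many environments, unmeasured confounding can be exposed by testing whether the treatment and outcome mechanisms vary independently. The test of Karlsson & Krijthe (2025) leaves the covariate distributions free, but needs the mechanisms to be linear in known features. We determine the cost of removing that requirement. We take a binary treatment, a bounded outcome, and covariate distributions that obey known overlap bounds but may be rough and may depend on the mechanisms. The task is to detect a cross-covariance of size $\delta$ between the mechanisms, with $N$ individuals per environment.

For $\beta$-Hölder mechanisms of $d$ covariates, no number of environments suffices below a threshold $N\sim\log(1/\delta)/\lambda$, where $\lambda$ is an explicit function of the overlap bounds. Above it, as long as $N\le\delta^{-\gamma}$ for a fixed $\gamma<d/\beta$, the necessary and sufficient number of environments is

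$$\exp\Big\{(1+o(1))\,\frac{d}{4\beta\lambda}\,\log^2\frac{N^{-\beta/d}}{\delta}\Big\},$$

which exceeds every polynomial in $1/\delta$. In contrast, suppose the mechanisms are linear in a fixed number of unknown smooth features with bounded leverage. Then $O(\log(1/\delta))$ individuals and polynomially many environments suffice.

## 1. Introduction

Causal conclusions from observational data usually rest on the absence of unmeasured confounding, which a single dataset cannot refute. Data from several *environments*, such as hospitals or schools, offer a way forward. If causal mechanisms change independently between environments (Peters et al., 2017) and nothing is confounded, then an environment's propensity score is independent of its outcome regression. Confounding can break this independence.

Karlsson & Krijthe (2025) turned this observation into the Mechanism INdependent Test (MINT). It fits both mechanisms in each environment and measures the covariance of the fits. Unlike their earlier test (Karlsson & Krijthe, 2023), it places no structural assumption on how the covariate distribution changes. This matters, because the population that an environment attracts may depend on both of its mechanisms. We call this *informative covariate shift*.

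MINT assumes that the mechanisms are linear in known features, and it rejects too often when the features are wrong. Its authors propose two remedies as future work: learning the features, or replacing them by a flexible kernel. We therefore ask: *How many environments, and how many individuals in each, does falsification require when the features are unknown and covariate shift is informative?*

**Contributions.** We work with a binary treatment, a bounded outcome and known overlap bounds, and we measure dependence by the population version of the MINT statistic. The two remedies behave very differently.

- For Hölder-smooth mechanisms, Theorem 4.2 gives three regimes. Falsification is impossible in very small environments, takes quasi-polynomially many environments of intermediate size, and takes order $\delta^{-2}$ large ones. The first threshold and the quasi-polynomial exponent have exact leading constants. The lower bounds hold for every test, and a new multiscale test attains these constants.
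- For a shared finite-dimensional representation with bounded leverage, Theorem 4.6 shows that the features need not be known. The number of environments is polynomial in $1/\delta$ and logarithmic in the number of candidate representations.
- The same threshold and quasi-polynomial law govern estimation of a standardized average treatment effect, even when treatment is randomized in every environment (Corollary 4.4).

**Example 1.** Hospitals set their treatment policies independently of their quality of care, but patients choose hospitals according to both. The case mix is then a common effect of the two mechanisms. A valid test must not mistake this sorting for confounding.

**Example 2.** A multi-site trial is used to estimate the average site's effect in a common reference population. Each site tends to enroll the kinds of participants that it serves best.

## 2. Related Works

Dependence between mechanisms has been used to detect confounding by Janzing & Schölkopf (2018), Karlsson & Krijthe (2023), Mameche et al. (2024) and Nanavati et al. (2026). The multi-environment methods among these treat the covariate distribution as one more independent mechanism. The closest work is Karlsson & Krijthe (2025), whose null hypothesis and dependence measure we adopt. To our knowledge, no sample complexity was known for their problem with unknown features.

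Conditional independence cannot be tested without regularity (Shah & Peters, 2020), but can be tested at polynomial rates under smoothness (Neykov et al., 2021). In our problem, smoothness of the mechanisms does not restore a polynomial rate.

Our setting is a nonparametric form of the incidental parameter problem (Neyman & Scott, 1948). Chamberlain (1992) and Graham & Powell (2012) study random coefficients that are correlated with known regressors. Chernozhukov et al. (2013) obtain bounds that shrink exponentially in the group size for discrete regressors. Davezies et al. (2021) use Chebyshev approximation in fixed-effects logit models. These last two are precursors of our logarithmic threshold. When the design is independent of the random functions, their mean can be estimated at polynomial rates (Cai & Yuan, 2011).

We build on several known tools. The duality between polynomial approximation and moment matching comes from Lepski et al. (1999); see Wu & Yang (2019) for its use with Chebyshev polynomials. Higher-order U-statistics that correct for an unknown design density at several resolutions are due to Robins et al. (2008). Our min–max statistic is in the spirit of the pairwise comparisons of Goldenshluger & Lepski (2011) and Cui & Tchetgen Tchetgen (2024). Unlike recovery guarantees for shared representations (Tripuraneni et al., 2021), it needs no task-diversity condition.

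## 3. Setup

### 3.1. Notation & data structure

An individual has covariates $X\in[0,1]^d$, a treatment $A\in\{0,1\}$ and an outcome $Y\in[0,1]$. An environment is a distribution $P_s$ of $O=(X,A,Y)$. Environments $P_1,\dots,P_K$ are drawn independently from a *population* $\Pi$, and we observe $N$ independent individuals from each. We write $\mathbb E_s$ for expectation given $P_s$. The observed mechanisms are

$$e_s(x)=\mathbb E_s[A\mid X=x],\qquad h_s(x,a)=\mathbb E_s[Y\mid X=x,A=a].$$

Densities and $L^2$ norms $\|\cdot\|$ are taken with respect to uniform probability measures. Let $p_s$ be the density of $X$ and $q_s$ the density of $(X,A)$.

### 3.2. Assumptions for falsification

**Assumption 3.1 (Overlap).** For known constants $0<\kappa_0<1<\kappa_1$, we have $\kappa_0\le q_s\le\kappa_1$ almost surely.

The same bounds then hold for $p_s$. Nothing else is assumed about $p_s$: it need not be smooth, and it may depend on $(e_s,h_s)$ in any way.

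Under consistency and unconfoundedness, $h_s(x,a)=\mathbb E_s[Y^a\mid X=x]$, where $Y^a$ is the potential outcome. Independence of the causal mechanisms then implies

$$H_0:\quad e_s\text{ and }h_s\text{ are independent random functions.}$$

Rejecting $H_0$ falsifies these assumptions jointly. We measure dependence by the $L^2$ norm of the cross-covariance function,

$$T(\Pi)=\big\|(x,x',a)\mapsto \operatorname{Cov}\big(e_s(x),h_s(x',a)\big)\big\|.$$

If both mechanisms are linear in orthonormal features, $T$ is the Frobenius norm of the covariance between their coefficients. This is the quantity that MINT estimates.

A test is *$\delta$-reliable* on a class of populations if, within that class, it rejects with probability at most $0.05$ under $H_0$ and at least $0.95$ when $T\ge\delta$. Throughout, $L=\log(1/\delta)$.

## 4. The cost of an unknown representation

### 4.1. A quasi-polynomial law for smooth mechanisms

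**Assumption 4.1 (Smoothness).** For known $\beta>0$ and $H\ge1$, the functions $e_s$, $h_s(\cdot,0)$ and $h_s(\cdot,1)$ almost surely have $\beta$-Hölder norm at most $H$. That is, with $\ell=\lceil\beta\rceil-1$, all derivatives of order at most $\ell$ are bounded by $H$, and those of order $\ell$ are $(\beta-\ell)$-Hölder with constant $H$.

Let $K^*(\delta,N)$ be the least $K$ for which a $\delta$-reliable test exists under Assumptions 3.1 and 4.1, with $K^*=\infty$ if there is none. Define

$$r=\frac\beta d,\qquad \lambda=\log\frac{\sqrt{\kappa_1}+\sqrt{\kappa_0}}{\sqrt{\kappa_1}-\sqrt{\kappa_0}},\qquad \Delta=\max\Big\{0,\ \log\frac{N^{-r}}{\delta}\Big\}.$$

Here $N^{-r}$ is the accuracy to which $N$ noiseless observations determine a mechanism, and $\Delta$ measures how far below that accuracy the signal lies. Unless stated otherwise, the positive constants $c,C$ depend only on $(\beta,d,H,\kappa_0,\kappa_1)$ and may change between occurrences. Our main result is the following (see Appendix A.3 for the proof).

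**Theorem 4.2.** *Under Assumptions 3.1 and 4.1, the following hold for all sufficiently small $\delta$, uniformly in $N$.*

*(a) If $N\le L/\lambda-C\log L$, then $K^*(\delta,N)=\infty$.*

*(b) If $N\ge L/\lambda+C\log L$, then*

$$\Big|\log K^*(\delta,N)-\frac{\Delta^2}{4r\lambda}\Big|\le C\,(L+\Delta\log L).$$

*The lower bound on $K^*$ in this display holds for every $N$.*

*(c) If $N\ge CL\,\delta^{-1/r}$, then $c\,\delta^{-2}\le K^*(\delta,N)\le C\delta^{-2}$.*

The main term in (b) dominates the error whenever $\Delta/\sqrt L\to\infty$. It follows that polynomially many environments suffice if and only if

$$N\ge\delta^{-d/\beta}\,e^{-O(\sqrt{\log(1/\delta)})}.$$

We can also solve (b) for $\delta$. If $K\to\infty$ and $C\sqrt{\log K}\le N\le K^{o(1)}$, the smallest detectable dependence is

$$N^{-r}\exp\Big\{-(2+o(1))\sqrt{r\lambda\log K}\Big\}.$$

Pooling environments therefore improves on the single-environment accuracy $N^{-r}$, but by less than any power of $K$.

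### 4.2. Sorting across environments can imitate confounding

The lower bounds come from two populations that are hard to tell apart (see Appendix A.1 for the proof).

**Lemma 4.3.** *There is a constant $\varepsilon_0>0$ with the following property. Let $j\ge1$ be an integer, $M$ the $d$-th power of a positive integer, and $0<\varepsilon\le\varepsilon_0$. Then there are populations $\Pi_0,\Pi_1$ that satisfy Assumption 3.1, and also Assumption 4.1 if $\varepsilon\le cM^{-r}$, such that:*

1. *$\Pi_0$ is unconfounded and satisfies $H_0$.*
2. *$\Pi_1$ is generated by mutually independent causal mechanisms with a binary unmeasured confounder. In every environment the true average effect is $0$ and the covariate-adjusted effect is $\pm1/4$. Moreover, $T(\Pi_1)\ge c\,\varepsilon\, e^{-j(\lambda+C\varepsilon)}$.*
3. *The total variation distance between the two laws of the data is at most $KN(N/M)^j$, and is zero if $N\le j$.*

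The idea is as follows. Split the covariate space into $M$ blocks, and give the propensity score a bump of height about $M^{-r}$ and random sign in each block. A bump is seen only when an individual lands on it. The data therefore reveal its mean only after multiplication by a positive power of the local density, whereas $H_0$ concerns the zeroth power.

Extrapolating from the powers $1,\dots,j$ to the power $0$ leaves a relative ambiguity of about $e^{-\lambda j}$. Seeing higher powers requires more than $j$ individuals from one environment to land in one block, which takes roughly $(M/N)^j$ environments. Maximizing this number subject to $M^{-r}e^{-\lambda j}=\delta$ gives the exponent $\Delta^2/(4r\lambda)$.

The construction has three further consequences.

- Its outcome regressions are constant in $x$, so knowing the outcome features does not help.
- For integer $\beta>d/2$, its mechanisms lie in a fixed ball of the Sobolev space of order $\beta$. The lower bounds thus apply to kernel tests that must be valid on that reproducing kernel Hilbert ball.
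- Without smoothness, we may fix $\varepsilon$, take $j=1$ and let $M\to\infty$. For small $\delta$, no test is then $\delta$-reliable for any $K$ and $N$.

The obstacle also affects estimation. Consider the standardized average effect

$$\tau(\Pi)=\mathbb E\int\{h_s(x,1)-h_s(x,0)\}\,dx .$$

**Corollary 4.4.** *Under Assumptions 3.1 and 4.1, parts (a) and (b) of Theorem 4.2 also hold for the least number of environments needed to estimate $\tau$ with error below $\delta/2$ with probability at least $0.95$. The lower bounds hold even if treatment is assigned by a fair coin in every environment.*

The proof is in Appendix A.4. If the densities $q_s$ were known, inverse weighting would need only $O(\delta^{-2})$ environments with one individual each.

### 4.3. A shared representation need not be known

A *representation* $R=(V,W)$ consists of finite-dimensional spaces $V$ of functions of $x$ and $W$ of functions of $(x,a)$. It has *leverage* at most $\Lambda$ if orthonormal bases $\psi$ of $V$ and $\phi$ of $W$ satisfy $|\psi|^2\le\Lambda$ and $|\phi|^2\le\Lambda$ everywhere. We write $R+R'=(V+V',W+W')$.

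**Assumption 4.5 (Shared representation).** We know a finite class $\mathcal R$ of representations. It contains an unknown $R^*=(V^*,W^*)$ such that, almost surely, $e_s$ and $h_s$ are within $L^2$ distance $c_0\delta$ of $V^*$ and $W^*$, respectively.

The tolerance allows an infinite class to be replaced by a finite net. The next result does not use Assumption 4.1 (see Appendix A.5 for the proof).

**Theorem 4.6.** *There are $c_0,C>0$, depending only on $\kappa_0,\kappa_1$, with the following property. Let $\delta\in(0,1/2)$ and $N\ge C\Lambda L$. Under Assumptions 3.1 and 4.5, a $\delta$-reliable test exists in each of these cases:*

*(a) every $R\in\mathcal R$ has leverage at most $\Lambda$, and $K\ge C\delta^{-4}\log(2|\mathcal R|)$;*

*(b) every sum $R+R'$ with $R,R'\in\mathcal R$ has leverage at most $\Lambda$, and $K\ge C\delta^{-2}\log(2|\mathcal R|)$.*

Suppose, for instance, that the mechanisms are linear in a fixed number of unknown orthonormal features with bounded $\beta$-Hölder norms. The leverage is then bounded, and there is a net with $\log|\mathcal R|=O(\delta^{-d/\beta})$ (Kolmogorov & Tikhomirov, 1959). Part (a) needs $N=O(L)$ and $K=O(\delta^{-4-d/\beta})$. At the same $N$, smoothness alone requires at least $\exp\{(1-o(1))L^2/(4r\lambda)\}$ environments.

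If instead each mechanism uses $z$ unknown members of a uniformly bounded orthonormal dictionary of size $D\ge2$, part (b) needs $N=O(zL)$ and $K=O(\delta^{-2}z\log D)$.

The factor $L$ in $N$ cannot be removed, even for known features. The populations behind Theorem 4.2(a) use one fixed representation with two features per mechanism.

## 5. Algorithm

Like MINT, our tests have one stage within environments and one across them. The first stage is designed to have very small bias. Its variance may be large, because variance averages out over environments.

### 5.1. Smooth mechanisms

We telescope local polynomial fits over dyadic scales and expand their inverse Gram matrices in Chebyshev polynomials. With $M_l=2^{dl}$, this gives the following series (see Appendix A.2 for the construction).

**Lemma 5.1.** *Under Assumptions 3.1 and 4.1, fix $(x,x',a)$ and let $f_s$ be any one of $e_s(x)$, $h_s(x',a)$ and $e_s(x)h_s(x',a)$. Then*

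$$f_s=\sum_{l,k\ge0}F_{l,k}(P_s),\qquad |F_{l,k}(P_s)|\le C(k+1)^CM_l^{-r}e^{-\lambda k}.$$

*Each $F_{l,k}$ is a known polynomial in expectations $\mathbb E_sg$ of known functions satisfying $|\mathbb E_sg|\le C$ and $\mathbb E_sg^2\le CM_l$. Its degree is at most $k+C$, and the absolute values of its coefficients sum to at most $(l+1)C^{k+1}$.*

In the first stage, we keep the terms with

$$r\log M_l+\lambda k\le L':=L+C_1\log L, \tag{1}$$

where $C_1$ is a large constant. Fine scales thus receive low degrees. We replace each monomial $\prod_{i=1}^j\mathbb E_sg_i$ by its U-statistic, the average of $\prod_{i=1}^jg_i(O_{\pi(i)})$ over all injections $\pi:\{1,\dots,j\}\to\{1,\dots,N\}$.

In the second stage, we average the three resulting estimates over environments to obtain functions $\bar e$, $\bar h$ and $\overline{eh}$. We clip the first two to $[0,1]$ and reject if $\|\overline{eh}-\bar e\otimes\bar h\|>\delta/2$.

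### 5.2. Shared representations

Given $R=(V,W)$, we make one pass of the least-mean-squares recursion (Widrow & Hoff, 1960) through the first $n=\lfloor N/2\rfloor$ individuals of each environment:

$$\theta_0=0,\qquad \theta_i=\theta_{i-1}+\Lambda^{-1}\psi(X_i)\{A_i-\psi(X_i)^\top\theta_{i-1}\}. \tag{2}$$

Set $\hat e_s=\theta_n^\top\psi$. We obtain $\hat h_s$ in the same way from $\phi$, $Y$ and the last $n$ individuals.

Next, split the environments into order $\log(2|\mathcal R|)$ groups. In each group, average $\frac12(\hat e_s-\hat e_{s'})\otimes(\hat h_s-\hat h_{s'})$ over disjoint pairs $(s,s')$ and take the norm. Let $\hat T(R)$ be the median of these norms.

For Theorem 4.6(a), we use half of the environments to select the spaces. We choose $\hat V$ to maximize a median-of-means estimate of $\mathbb E[A_N\hat e_s(X_N)]$, and $\hat W$ to maximize that of $\mathbb E[Y_1\hat h_s(X_1,A_1)]$. We reject if $\hat T(\hat V,\hat W)>\delta/2$ on the other half.

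For Theorem 4.6(b), we reject if

$$\min_{R\in\mathcal R}\ \max_{R'\in\mathcal R}\ \hat T(R+R')>\delta/2 . \tag{3}$$

This test does not need to recover the true representation.

## 6. Discussion

In small environments, MINT's essential assumption is that the mechanisms share a few features of bounded leverage. Knowing those features is not essential. If sharing is replaced by a fixed order of smoothness, no recalibration can give a polynomial sample complexity.

Our results have limits. The hard covariate densities are piecewise constant and depend on the mechanisms. The lower bounds therefore do not cover an analyst who assumes uniformly smooth densities, or densities independent of the mechanisms. As with MINT, $T$ captures only covariance and can be small under strong confounding. Our tests use known overlap bounds together with known smoothness or leverage bounds. We have not optimized their constants or running times, and we report no experiments.

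## 7. Conclusion

Under overlap and informative covariate shift, detecting covariance between Hölder-smooth mechanisms takes super-polynomially many environments unless each contains nearly $\delta^{-d/\beta}$ individuals. We identified the leading term of this cost exactly. A fixed number of shared smooth features with bounded leverage removes the obstacle, even when the features are unknown.

## Impact Statement

Falsification tests may influence which observational studies are trusted. Sorting of individuals between sites can produce data that resemble confounding, so a rejection should be interpreted with knowledge of how individuals came to each site.

## A. Proofs

We write $\mathcal T_k$ for the Chebyshev polynomial of degree $k$, so that $\mathcal T_k(\cos u)=\cos ku$ and $\mathcal T_k(\cosh u)=\cosh ku$. Note that $\cosh\lambda=(\kappa_1+\kappa_0)/(\kappa_1-\kappa_0)$.

### A.1. Proof of Lemma 4.3

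**An extrapolation identity.** Put $\kappa_0'=\kappa_0/(1-2\varepsilon)$ and $\kappa_1'=\kappa_1/(1+2\varepsilon)$. Choose $\varepsilon_0\le1/12$ so that $\kappa_0'<1<\kappa_1'$ for all $\varepsilon\le\varepsilon_0$. Define $\lambda'$ from $(\kappa_0',\kappa_1')$ by the formula for $\lambda$. It is smooth in $\varepsilon$, so $\lambda'\le\lambda+C\varepsilon$.

Let $y(t)=(\kappa_0'+\kappa_1'-2t)/(\kappa_1'-\kappa_0')$, and define nodes $u_0<\dots<u_j$ in $[\kappa_0',\kappa_1']$ by $y(u_i)=\cos(i\pi/j)$. Lagrange interpolation gives, for every polynomial $F$ of degree at most $j$,

$$F(0)=\sum_{i=0}^j\sigma_iF(u_i),\qquad \sigma_i=\prod_{k\ne i}\frac{u_k}{u_k-u_i}.$$

The sign of $\sigma_i$ is $(-1)^i$. Taking $F=\mathcal T_j\circ y$ therefore shows that $\sum_i|\sigma_i|=\cosh(j\lambda')$.

Set $\eta=1/\cosh(j\lambda')\ge e^{-j\lambda'}$. Let $\nu$ be the probability distribution with mass $\eta|\sigma_i|$ at $u_i$, and let $\chi(u_i)=(-1)^i$. Then

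$$\int\chi F\,d\nu=\eta F(0)\qquad\text{whenever }\deg F\le j. \tag{4}$$

In particular, $\int\chi\,d\nu=\eta$.

**The environments.** Fix a cube $D\subset(0,1)^d$ whose volume $v$ is small enough that $(1-vt)/(1-v)\in[\kappa_0,\kappa_1]$ for all $t\in[\kappa_0,\kappa_1]$. Fix a nonzero smooth function $0\le g\le1$ supported in the interior of $D$. Partition $[0,1]^d$ into $M$ equal cubic blocks, and let $D_b$ and $g_b$ be the rescaled copies of $D$ and $g$ in block $b$.

An environment is specified by $t\in[\kappa_0',\kappa_1']^M$, $\xi\in\{\pm1\}^M$ and $B\in\{\pm1\}$. Its covariate density is $t_b$ on $D_b$ and $(1-vt_b)/(1-v)$ on the rest of block $b$. Every block thus has probability exactly $1/M$. The outcome is binary, and

$$e(x)=\tfrac12+\varepsilon\sum_b\xi_bg_b(x),\qquad h(x,a)=\tfrac12+\tfrac14aB .$$

On $D_b$ we have $q/t_b\in[1-2\varepsilon,1+2\varepsilon]$, and elsewhere $q=p$. Hence Assumption 3.1 holds. The sum of bumps has Hölder norm at most $C\varepsilon M^r$, so Assumption 4.1 holds if $\varepsilon\le cM^{-r}$.

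In both populations $B$ is a fair sign. Given $B$, the pairs $(t_b,\xi_b)$ are independent across blocks, with $t_b\sim\nu$ and

$$\mathbb E[\xi_b\mid t_b,B]=\begin{cases}B\{\eta-\chi(t_b)\}/2&\text{under }\Pi_0,\\ B\eta/2&\text{under }\Pi_1.\end{cases}$$

These means lie in $[-1,1]$, so they define distributions on $\{\pm1\}$.

**Claim 1.** Under $\Pi_0$, equation (4) gives $\mathbb E[\xi_b\mid B]=0$. Thus $\xi$ is uniform and independent of $B$, which proves $H_0$. Drawing the potential outcomes from $h$ independently of $A$ makes the model unconfounded.

**Claim 2.** Under $\Pi_1$, the vector $t$ is independent of $(\xi,B)$. Give each individual a fair sign $U$, independent of $X$, and set

$$\Pr(A=1\mid x,U)=e(x)\big(1+\tfrac12BU\big),\qquad \Pr(Y^a=1\mid x,U)=\tfrac12+\tfrac12aU,$$

using independent noise for treatment and outcome. The covariate mechanism is determined by $t$ and the treatment mechanism by $(\xi,B)$. The confounder and outcome mechanisms are fixed. The four are therefore independent.

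The propensity score is $e$, and $\mathbb E_s[U\mid X,A=1]=B/2$, so the observed outcome regression is $h$. The true average effect is $\mathbb E[U]/2=0$, while the adjusted effect is $B/4$. Finally,

$$\operatorname{Cov}\big(e(x),h(x',a)\big)=\frac{a\varepsilon\eta}{8}\sum_bg_b(x),\qquad\text{so}\qquad T(\Pi_1)=\frac{\varepsilon\eta\|g\|}{8\sqrt2}.$$

**Claim 3.** Condition on $B$ and consider the likelihood of one environment's data. The outcome factors do not involve $(t,\xi)$. The remaining factors split over blocks, and the individuals in block $b$ contribute

$$\prod_ip(x_i)\prod_i\big\{\tfrac12+(2a_i-1)\varepsilon\xi_bg_b(x_i)\big\}=F(t_b)\,(w_0+w_1\xi_b).$$

Here $w_0,w_1$ depend only on the data, and $F$ is a polynomial whose degree is the number of individuals in the block. If none of them lies in $D_b$, then $w_1=0$. If one does, then $F(0)=0$.

When the block holds at most $j$ individuals, (4) shows that the expected contributions under $\Pi_1$ and $\Pi_0$ differ by

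$$\tfrac12Bw_1\int\chi F\,d\nu=\tfrac12B\eta\,w_1F(0)=0 .$$

By independence across blocks and environments, the two data densities agree unless some block in some environment holds more than $j$ individuals. This is impossible if $N\le j$. In general, it has the same probability under both populations, at most

$$KM\binom N{j+1}M^{-(j+1)}\le KN(N/M)^j. \qquad\blacksquare$$

### A.2. Proof of Lemma 5.1

We first expand a single mechanism $f$ at a point $x$. For $f=e_s$, take the weight $w=1$ and the response $Z=A$. For $f=h_s(\cdot,a)$, take $w=2\cdot\mathbf 1\{A=a\}$ and $Z=Y$. In either case there is a function $\tilde p$ with values in $[\kappa_0,\kappa_1]$ such that, for all bounded $u$,

$$\mathbb E_s[w\,u(X)]=\int u\tilde p,\qquad \mathbb E_s[wZ\,u(X)]=\int uf\tilde p .$$

**Telescoping over scales.** Let $Q_l$ be the dyadic cube of volume $1/M_l$ containing $x$, with ties broken by a fixed rule. Fix an orthonormal basis of the polynomials of degree at most $\ell$ on the unit cube, and let $z_0$ be its size. Let $\varphi_l$ be this basis rescaled to $Q_l$ and set to zero outside, so that $|\varphi_l|\le C$. Define

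$$\Gamma_l=M_l\,\mathbb E_s[w\,\varphi_l(X)\varphi_l(X)^\top],\qquad m_l=M_l\,\mathbb E_s[wZ\,\varphi_l(X)],\qquad f_l=\varphi_l(x)^\top\Gamma_l^{-1}m_l .$$

The spectrum of $\Gamma_l$ lies in $[\kappa_0,\kappa_1]$. Each entry of $\Gamma_l$ and $m_l$ has the form $\mathbb E_sg$ with $|\mathbb E_sg|\le C$ and $\mathbb E_sg^2\le CM_l$.

The linear map $f\mapsto f_l$ is bounded by $C\sup_{Q_l}|f|$, and it returns $f(x)$ for polynomials of degree at most $\ell$. Subtracting the Taylor polynomial of $f$ at $x$ gives $|f_l-f(x)|\le CM_l^{-r}$. With $f_{-1}=0$, we obtain

$$f(x)=\sum_{l\ge0}(f_l-f_{l-1}),\qquad f_l-f_{l-1}=G_l\,\det(\Gamma_l^{-1})\det(\Gamma_{l-1}^{-1}),$$

where the last determinant is omitted for $l=0$. By Cramer's rule, $G_l$ is a polynomial of degree at most $2z_0$ in the entries of $\Gamma_l,\Gamma_{l-1},m_l,m_{l-1}$, with bounded coefficients. Since $\det\Gamma_l\le\kappa_1^{z_0}$, its value satisfies $|G_l|\le CM_l^{-r}$.

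**Expanding the inverses.** The Poisson kernel identity gives, for $t\in[\kappa_0,\kappa_1]$,

$$\frac1t=\frac1{\sqrt{\kappa_0\kappa_1}}\Big\{1+2\sum_{k\ge1}e^{-\lambda k}\,\mathcal T_k\Big(\frac{\kappa_0+\kappa_1-2t}{\kappa_1-\kappa_0}\Big)\Big\}.$$

Apply it to the symmetric matrix $\Gamma_l$. Each entry of $\Gamma_l^{-1}$ becomes a series whose $k$-th term is a polynomial of degree at most $k$ in the entries of $\Gamma_l$. This term has absolute value at most $Ce^{-\lambda k}$, because $|\mathcal T_k|\le1$ on $[-1,1]$. By the three-term recurrence, its absolute coefficients sum to at most $C^{k+1}$.

The product of the determinants is a signed sum of boundedly many products of at most $2z_0$ such entries. Multiply out the series and let $S_{l,k}$ collect the terms whose indices add to $k$. There are at most $C(k+1)^{2z_0}$ of them. Thus $S_{l,k}$ has degree at most $k$, absolute coefficient sum at most $C^{k+1}$, and absolute value at most $C(k+1)^Ce^{-\lambda k}$. The polynomials $F_{l,k}=G_lS_{l,k}$ have the required properties.

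**The product of the mechanisms.** Multiply the two absolutely convergent series and group their terms by $l=\max(l_1,l_2)$ and $k=k_1+k_2$. Each group has $(2l+1)(k+1)$ terms, which gives the degree and coefficient bounds. The bound on its value follows from $\sum_{l'}M_{l'}^{-r}\le C$. All constants are uniform in $(x,x',a)$. $\blacksquare$

### A.3. Proof of Theorem 4.2

We first bound the second moment of a U-statistic.

**Lemma A.1.** *Let $j\le N$ and $M,C\ge1$, and suppose that $|\mathbb E_sg_i|\le C$ and $\mathbb E_sg_i^2\le CM$ for $i=1,\dots,j$. Then the U-statistic $\hat F$ for $\prod_i\mathbb E_sg_i$ is unbiased, and*

$$\mathbb E_s\hat F^2\le C^{2j}(1+jM/N)^j .$$

*Proof.* Unbiasedness follows from the independence of individuals. Write $\hat F^2$ as an average over two independent uniform injections, and let $J$ be the size of the intersection of their images. For fixed injections, the expectation factorizes over individuals. An individual used once contributes at most $C$ in absolute value, and one used twice contributes at most $CM$ by Cauchy–Schwarz. Hence $\mathbb E_s\hat F^2\le C^{2j}\,\mathbb EM^J$.

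A fixed set of $i$ individuals lies in the second image with probability at most $(j/N)^i$. Therefore

$$\mathbb EM^J\le\sum_iM^i\,\mathbb E\binom Ji\le\sum_i\binom ji\Big(\frac{jM}N\Big)^i=\Big(1+\frac{jM}N\Big)^j.\qquad\blacksquare$$

**Upper bound in (b).** We analyze the test of Section 5.1. The retained monomials have degree at most $L'/\lambda+C$, which is at most $N$ by hypothesis. Their U-statistics are therefore defined.

For each integer $n\ge0$, at most $C(n+1)$ pairs $(l,k)$ have $r\log M_l+\lambda k\in[n,n+1)$. By Lemma 5.1, the discarded terms sum in absolute value to at most $C(L')^Ce^{-L'}$. For large $C_1$, each first-stage estimate thus has conditional bias at most $\delta/60$.

Consider next a retained monomial of degree $j$ at level $l$. We have $j\le C_2L$ for a constant $C_2$. Put $t=\log(C_2LM_l/N)$, so that

$$j\log(1+jM_l/N)\le j\log2+j\max(t,0).$$

By (1) and the inequality $L-r\log N\le\Delta$,

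$$\lambda j\le L'-r\log M_l+C\le\Delta+C\log L-rt .$$

For $t>0$, maximizing a quadratic gives

$$jt\le\frac{(\Delta+C\log L-rt)\,t}{\lambda}\le\frac{(\Delta+C\log L)^2}{4r\lambda}.$$

The absolute coefficients of all retained monomials sum to at most $e^{CL}$. By Lemma A.1 and Minkowski's inequality, each first-stage estimate has second moment at most

$$\mathcal V=\exp\Big\{\frac{\Delta^2}{4r\lambda}+C(L+\Delta\log L)\Big\}.$$

Take $K\ge3600\,\mathcal V/\delta^2$. At every point, each of $\bar e$, $\bar h$ and $\overline{eh}$ then estimates its population mean with root mean squared error at most $\delta/30$. Clipping does not increase these errors.

Since the clipped estimates and their targets lie in $[0,1]$, the pointwise error of $\overline{eh}-\bar e\otimes\bar h$ is at most the sum of the three errors. Its expected squared $L^2$ error is therefore at most $(\delta/10)^2$. By Markov's inequality, the test statistic differs from $T$ by less than $\delta/2$ with probability at least $0.96$. As $T=0$ under $H_0$, the test is $\delta$-reliable.

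**Part (a).** Apply Lemma 4.3 with $M=1$, $\varepsilon=1/L$ and $j=N$. Suppose that $\lambda N\le L-2\log L$. Then $j\varepsilon\le1/\lambda$, and for small $\delta$,

$$T(\Pi_1)\ge cL^{-1}e^{-\lambda N}\ge cL\delta\ge\delta .$$

The two laws of the data coincide for every $K$, so no test is $\delta$-reliable.

**Lower bound in (b).** If $\Delta\le\sqrt L$, the bound follows from $K^*\ge1$. Otherwise, let $M$ be the smallest $d$-th power that is at least $Ne^{\Delta/(2r)}$, so that $M\le2^dNe^{\Delta/(2r)}$. Set

$$\varepsilon=\frac{M^{-r}}L,\qquad j=\Big\lfloor\frac{\Delta/2-2\log L}{\lambda}\Big\rfloor .$$

For small $\delta$ we have $j\ge1$ and $j\varepsilon\le1/\lambda$, and both populations of Lemma 4.3 satisfy Assumption 4.1. Moreover,

$$T(\Pi_1)\ge cL\,N^{-r}e^{-\Delta}=cL\delta\ge\delta .$$

A $\delta$-reliable test requires total variation distance at least $0.9$. Hence $0.9\le KNe^{-j\Delta/(2r)}$. Since $\Delta>0$, we also have $\log N\le L/r$. It follows that

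$$\log K\ge\frac{\Delta^2}{4r\lambda}-C(L+\Delta\log L).$$

**Part (c).** For the upper bound, let $V$ consist of the piecewise polynomials of degree at most $\ell$ on a grid of $M$ equal cubes. Let $W$ contain one copy of $V$ for each treatment value. The leverage is at most $CM$ and the approximation error is at most $CM^{-r}$. Assumption 4.5 therefore holds with $|\mathcal R|=1$ and $M$ of order $\delta^{-1/r}$. Theorem 4.6(b), whose proof does not use the present theorem, gives the result.

For the lower bound, take uniform covariates, binary outcomes, $e_s\equiv\frac12+\varepsilon_0\xi$ and $h_s(x,a)=\frac12+\frac14aB$. Here $\xi$ and $B$ are fair signs with correlation $\vartheta$. Then $H_0$ holds at $\vartheta=0$, and $T=\delta$ at $\vartheta=4\sqrt2\,\delta/\varepsilon_0$. Even if the signs are observed, the Kullback–Leibler divergence between the two experiments is at most $K\vartheta^2$. Pinsker's inequality gives $K\ge c\delta^{-2}$. $\blacksquare$

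### A.4. Proof of Corollary 4.4

For the upper bound, use $\int\{\bar h(x,1)-\bar h(x,0)\}\,dx$. With $K$ as in Appendix A.3, its root mean squared error is at most $\delta/15$, and Markov's inequality applies.

For the lower bounds, modify the construction in Appendix A.1. Fix $B=1$, assign treatment by a fair coin, and use binary outcomes with

$$h(x,a)=\tfrac12+a\varepsilon\sum_b\xi_bg_b(x).$$

A block again contributes $F(t_b)(w_0+w_1\xi_b)$ to the likelihood, with $w_1F(0)=0$. The total variation bound is thus unchanged. The two values of $\tau$ are $0$ and $\frac12\varepsilon\eta\int g$. With the parameters of Appendix A.3, they differ by at least $cL\delta\ge\delta$. An estimator with the stated accuracy would distinguish the two populations, so the same lower bounds follow. $\blacksquare$

### A.5. Proof of Theorem 4.6

Constants in this section depend only on $\kappa_0,\kappa_1$. Let $e_s^V$ be the projection of $e_s$ onto $V$ in $L^2(p_s)$, and let $h_s^W$ be the projection of $h_s$ onto $W$ in $L^2(q_s)$. We first show that the recursion has exponentially small bias for these projections, even when the features are wrong.

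**Lemma A.2.** *If the leverage is at most $\Lambda$, the output of (2) satisfies*

$$\|\mathbb E_s\hat e_s-e_s^V\|\le\kappa_0^{-1/2}e^{-\kappa_0n/\Lambda},\qquad \mathbb E_s\|\hat e_s\|^2\le4/\kappa_0 .$$

*The same bounds hold for $\hat h_s$ and $h_s^W$.*

*Proof.* Let $\Gamma=\mathbb E_s[\psi\psi^\top]$, so that $\kappa_0I\preceq\Gamma\preceq\Lambda I$. Write $e_s^V=\psi^\top\theta^*$ and $u=A-\psi^\top\theta^*$. Then $\mathbb E_s[u\psi]=0$, $\mathbb E_su^2\le1$ and $|\theta^*|^2\le1/\kappa_0$. The error $b_i=\theta_i-\theta^*$ satisfies

$$b_i=b_{i-1}+\Lambda^{-1}\psi(X_i)\{u_i-\psi(X_i)^\top b_{i-1}\}.$$

Thus $\mathbb E_sb_n=-(I-\Gamma/\Lambda)^n\theta^*$, which gives the first bound. Using $|\psi|^2\le\Lambda$ and $\mathbb E_s[u\psi]=0$,

$$\mathbb E_s\big[|b_i|^2\mid b_{i-1}=b\big]\le|b|^2-\frac{2b^\top\Gamma b}{\Lambda}+\frac{1+b^\top\Gamma b}{\Lambda}\le\Big(1-\frac{\kappa_0}\Lambda\Big)|b|^2+\frac1\Lambda .$$

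By induction, $\mathbb E_s|b_i|^2\le1/\kappa_0$ for all $i$, which gives the second bound. The argument for $\hat h_s$ is identical. $\blacksquare$

Put $\zeta=c_0\delta$. Taking the constant in $N\ge C\Lambda L$ large enough makes the bias in Lemma A.2 at most $\zeta^2/\sqrt{\kappa_1}$. Call a representation *accurate* if its leverage is at most $\Lambda$ and

$$\max\big\{\mathbb E\|e_s-e_s^V\|^2,\ \mathbb E\|h_s-h_s^W\|^2\big\}\le(\kappa_1+4)\zeta^2/\kappa_0 .$$

**Estimating $T$ with an accurate representation.** The two fits use disjoint individuals, so they are independent given $P_s$. Hence

$$\operatorname{Cov}(\hat e_s,\hat h_s)=\operatorname{Cov}(\mathbb E_s\hat e_s,\mathbb E_s\hat h_s).$$

For random functions $f,g$, Cauchy–Schwarz gives $\|\operatorname{Cov}(f,g)\|^2\le\mathbb E\|f\|^2\,\mathbb E\|g\|^2$. By bilinearity, the covariance above is within $C'\zeta$ of $\operatorname{Cov}(e_s,h_s)$, where $C'$ does not depend on $c_0\le1$. Choose $c_0$ so that $C'\zeta<\delta/4$.

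Each pair statistic $\frac12(\hat e_s-\hat e_{s'})\otimes(\hat h_s-\hat h_{s'})$ is unbiased for $\operatorname{Cov}(\hat e_s,\hat h_s)$. Its expected squared norm is at most $C$, by conditional independence and Lemma A.2. An average of $C\delta^{-2}$ pairs is thus within $\delta/4$ of its mean with probability at least $7/8$. Hoeffding's inequality, applied to the median of $C\log(2|\mathcal R|)$ groups, gives for each accurate $R$

$$\Pr\big(|\hat T(R)-T|\ge\delta/2\big)\le\frac1{100|\mathcal R|}. \tag{5}$$

**Part (a).** Write $\|\cdot\|_s$ for the norm of $L^2(p_s)$. The held-out score $A_N\hat e_s(X_N)$ has second moment at most $4\kappa_1/\kappa_0$. Its mean is within $\zeta^2$ of

$$\mathbb E\int e_se_s^Vp_s=\mathbb E\|e_s\|_s^2-\mathbb E\|e_s-e_s^V\|_s^2 .$$

The same holds for the outcome score, with $h_s$ and $q_s$ in place of $e_s$ and $p_s$. With $C\zeta^{-4}\log(2|\mathcal R|)$ environments, the median argument above estimates all the mean scores to within $\zeta^2$, with probability at least $0.99$. On this event, comparison with $V^*$ yields

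$$\mathbb E\|e_s-e_s^{\hat V}\|_s^2\le\kappa_1\zeta^2+4\zeta^2,$$

where the expectation is over a fresh environment. The same bound holds for $\hat W$. Since $\|\cdot\|^2\le\|\cdot\|_s^2/\kappa_0$, the pair $(\hat V,\hat W)$ is accurate. Applying (5) to the independent second half of the environments proves (a).

**Part (b).** If $V\supseteq V^*$, then $\|e_s-e_s^V\|^2\le\kappa_1\zeta^2/\kappa_0$, and likewise for $W\supseteq W^*$. Every sum $R+R^*$ is therefore accurate. By (5), with probability at least $0.99$, all $|\mathcal R|$ of the values $\hat T(R+R^*)$ differ from $T$ by less than $\delta/2$. On this event,

$$T-\frac\delta2<\min_R\hat T(R+R^*)\le\min_R\max_{R'}\hat T(R+R')\le\max_{R'}\hat T(R^*+R')<T+\frac\delta2 .$$

The test (3) is thus $\delta$-reliable. $\blacksquare$
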